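# Exact Mixing by a Fair Game

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Lovász and Winkler that an irreducible Markov chain on $n$ known states, with unknown transition probabilities, can be stopped exactly at its stationary distribution in expected time polynomial in the maximum mean hitting time $h$. The proof uses a new randomized stopping rule, in which $n$ players gamble for the states until one of them owns all. One identity shows both that the game is fair and that it ends quickly. The rule takes at most $4nh^2\le 8h^3$ steps on average. At some cost in time it can be made deterministic, provided that some transition of the chain is random.

## 1 Introduction

Imagine that we are watching a single run of an irreducible Markov chain on $\{1,\dots,n\}$. We are told $n$, but neither the transition probabilities nor how the first state was chosen, and at some moment we must call "stop". Lovász and Winkler [7] proved that this can be done so that the final state has exactly the stationary distribution $\pi$, after an expected number of steps polynomial in the maximum mean hitting time $h$. Their bound is $O(n^2h^2)=O(h^4)$, and they remark that further results on mixing reduce it to $O(nh^2\log n)$. Earlier, Asmussen, Glynn and Thorisson [3] had given an exact method with no polynomial bound, and Aldous [1] an efficient approximate one.

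The proof in [7] has four parts: the Markov chain tree theorem, an enumeration of trees, a mixing estimate for averaged powers of the transition matrix, and a doubling search for the unknown time scale. The simplest later proof that we know of is due to Propp and Wilson [8]. They estimate the cover time from a preliminary run, and use the estimate and a randomly set clock to build a random map of the states. They show that the map preserves $\pi$ and has a good chance of being constant, and then apply coupling from the past. Their rule runs within a constant multiple of the cover time, which is best possible, and we do not match that speed.

Our aim is a simpler argument. Regard state $i$ as a piece of property worth $\pi_i$, and give one state to each of $n$ players. If they make fair bets until somebody owns everything, then player $k$ wins with probability $\pi_k$. Although nobody knows what any state is worth, the chain supplies fair bets: toss a coin to decide which of two states is at risk, and let its owner forfeit it if the chain, setting out from that state, reaches the other before returning. The classical formula for this escape probability shows that the bet is fair, and also bounds its variance from below.

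The whole proof thus consists of that formula, which we derive, and the mean and variance of one bet. There is no time scale to estimate, and no use is made of trees, mixing estimates or couplings. Periodic and non-reversible chains need no special care. Our rule differs from the one in [7], and proves the same existence theorem, under the same hypotheses, with the smaller bound $4nh^2$.

The ingredients are old. The escape formula is in Chapter 2 of Aldous and Fill [2]. The game is a voter model, updated only at disagreeing pairs as in [4], and it is well known that the stationary weight of an opinion in a voter model gives its chance of winning; see [6] and [2, Chapter 14]. Propp and Wilson [8] connect the voter model with exact sampling, and our table of owners corresponds to their composed map. Fotakis, Kalavasis and Tzamos [5] apply coupling from the past to comparisons of two states at a time. Timing a fair game by the squares of the fortunes is the standard method for gambler's ruin; see Ross [9] for the problem with many players. What we have not seen before is the use of escapes as the bets, which lets one identity deliver both exactness and the time bound.

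## 2 Notation and Preliminaries

Let $X_0,X_1,\dots$ be an irreducible Markov chain on $S=\{1,\dots,n\}$, with transition probabilities $p_{ij}$ and any initial distribution. We assume $n\ge2$, since otherwise we may stop at once. Let $T_j$ be the least $t\ge 0$ with $X_t=j$, let $E_i$ denote expectation for the chain started at $i$, and put $h=\max_{i,j}E_iT_j$. Then $1\le h<\infty$.

A *stopping rule* decides whether to stop from the states seen so far and, if it is randomized, from its own random choices. It may depend on $S$ but not on the $p_{ij}$. From the theory of Markov chains we need only the strong Markov property and the uniqueness of the stationary distribution $\pi$.

## 3 Round Trips

**Definition.** For distinct states $i$ and $j$, the *escape probability* $e_{ij}$ is the probability that the chain, started at $i$, reaches $j$ before returning to $i$. The *commute time* is $\kappa_{ij}=E_iT_j+E_jT_i$. Note that $\kappa_{ij}=\kappa_{ji}\le 2h$.

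**Lemma 1** *For distinct states $i$ and $j$ we have $\pi_ie_{ij}=1/\kappa_{ij}$.*

**Proof.** Start the chain at $i$, and let $\tau$ be the time of its first visit to $i$ after $T_j$, so that $E_i\tau=\kappa_{ij}$. Let $g_x$ be the expected number of visits to $x$ at times $0,\dots,\tau-1$. Since $X_0=X_\tau$, we may equally count visits at times $1,\dots,\tau$. The event $t<\tau$ is determined by $X_0,\dots,X_t$, so
$$g_y=\sum_{t\ge0}\Pr(t<\tau,\ X_{t+1}=y)=\sum_x g_xp_{xy}.$$
Thus $g$ is a stationary vector with total mass $\kappa_{ij}$, and hence $g_i=\kappa_{ij}\pi_i$. On the other hand, each visit to $i$ before time $\tau$ is the last such visit with probability $e_{ij}$, so their number is geometric with mean $g_i=1/e_{ij}$. $\square$

In particular $\pi_i\ge 1/(2h)$ for every $i$, and summing over $i$ gives $n\le 2h$.

## 4 A Randomized Stopping Rule

There are $n$ players, and at the outset player $k$ owns state $k$. Our rule $\Gamma$ repeats the following *round* until one player owns all the states.

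1. Pick $a\in S$ uniformly at random, and let $b$ be the least state whose owner is not the owner of $a$.
2. Toss a fair coin to decide whether $(i,j)$ is $(a,b)$ or $(b,a)$.
3. Wait, if necessary, until the chain is at $i$, and then follow it to its next visit to $\{i,j\}$. If that visit is to $j$, the owner of $j$ takes state $i$.

If the eventual winner is player $k$, the rule waits until the chain is at state $k$ and stops.

**Theorem 1** *For every irreducible chain on $S$ and every initial distribution, $\Gamma$ stops at state $k$ with probability exactly $\pi_k$. Its expected number of steps is at most $4nh^2\le 8h^3$.*

**Proof.** Let $R$ be the number of rounds played. Let the *fortune* $W_k(t)$ be the total stationary probability of the states owned by player $k$ after $\min(t,R)$ rounds, and put $Q(t)=\sum_kW_k(t)^2$. The fortunes are nonnegative and sum to 1, so $1/n\le Q(t)\le1$.

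*One round.* Condition on everything up to the choice of $a$ and $b$, and let $D$ be the amount gained in this round by the owner of $a$. The owner of $b$ gains $-D$, and nobody else is affected. By the strong Markov property, $D=\pi_b$ with probability $e_{ba}/2$, $D=-\pi_a$ with probability $e_{ab}/2$, and otherwise $D=0$. Lemma 1 gives
$$E[D]=\frac{\pi_be_{ba}-\pi_ae_{ab}}2=0,\qquad E[D^2]=\frac{\pi_a+\pi_b}{2\kappa_{ab}}\ge\frac{\pi_a}{4h}.$$

*The number of steps.* If the two owners have fortunes $u$ and $v$, the round changes $Q$ by
$$(u+D)^2+(v-D)^2-u^2-v^2=2(u-v)D+2D^2,$$
whose mean is at least $\pi_a/(2h)$. Since $a$ is uniform, $\pi_a$ has mean $1/n$, so each round played raises $Q$ by at least $1/(2nh)$ on average. Hence for every $m$,
$$1-\frac1n\ \ge\ E[Q(m)]-Q(0)\ \ge\ \frac1{2nh}\sum_{t=0}^{m-1}\Pr(R>t),$$
and so $E[R]\le 2(n-1)h$.

Whatever has gone before, a round takes at most $2h$ steps on average, because it is over once the chain has visited $i$ and then $j$. The final wait takes at most $h$ steps on average. The expected total is therefore at most
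$$2h\,E[R]+h\ \le\ 4(n-1)h^2+h\ \le\ 4nh^2\ \le\ 8h^3 .$$

*The final state.* Since every round is fair, $E[W_k(t)]=W_k(0)=\pi_k$ for all $t$. Since $R$ is finite with probability 1, $W_k(t)$ is eventually 1 if player $k$ wins and 0 otherwise. By bounded convergence, player $k$ wins with probability $\pi_k$. $\square$

For example, let $n=2$, with $p_{12}=p$ and $p_{21}=q$. A round awards the game to player 1 with probability $q/2$ and to player 2 with probability $p/2$, so we stop at state 1 with probability $q/(p+q)$. This is the two-state procedure of [7] without its doubling stages. Lovász and Winkler mention, without details, a recursive extension of that procedure to $n$ states; $\Gamma$ extends it without recursion.

## 5 Derandomization

As in [7], the chain can supply the coin tosses by von Neumann's method. Put
$$\delta=\max_i\bigl(1-\max_jp_{ij}\bigr),$$
which is positive exactly when some $p_{ij}$ lies strictly between 0 and 1.

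To make a *sweep*, take $i=1,\dots,n$ in turn, wait until the chain is at $i$, and record its next state $Y_i$. To toss a coin, make pairs of sweeps until the two records $Y$ and $Y'$ of a pair differ, and call heads if $Y$ precedes $Y'$ lexicographically. To pick a uniform state, read $\lceil\log_2n\rceil$ tosses as a binary number, add 1, and try again if the result exceeds $n$. Let $\Gamma'$ be the deterministic rule obtained by making the random choices of $\Gamma$ in this way.

**Theorem 2** *For every irreducible chain on $S$ with $\delta>0$ and every initial distribution, $\Gamma'$ stops at state $k$ with probability exactly $\pi_k$. Its expected number of steps is $O(\delta^{-1}n^2h^2\log n)$.*

**Proof.** Given the past, the entries of a sweep are independent, with $\Pr(Y_i=j)=p_{ij}$. So $Y$ and $Y'$ are independent and identically distributed. For each $i$ we have $\Pr(Y=Y')\le\sum_jp_{ij}^2\le\max_jp_{ij}$, so the records differ with probability at least $\delta$. By symmetry, each toss is fair given everything that happened before it began. A sweep takes at most $n(h+1)\le2nh$ steps on average, and a toss therefore takes at most $4nh/\delta$.

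The tosses move the chain, but the analysis of step 3 holds wherever the chain is when that step begins. The proof of Theorem 1 thus applies, except that each round also spends $O(\delta^{-1}nh\log n)$ expected steps on tosses. Since $E[R]\le2nh$, the bound follows. $\square$

**Remark.** The deterministic rule of [7] is polynomial in $h$ and a parameter $r$, where $1/r=\pi_ip_{ij}$ for a certain transition $i\to j$ that is no more likely than some other transition out of $i$. Any such transition has $p_{ij}\le1-\max_lp_{il}\le\delta$. Hence $1/\delta\le r$, and $\Gamma'$ is also polynomial in $h$ and $r$.
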